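\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}[theorem]{Result}

\begin{document}

\title{\textbf{Certifying local quantum Hamiltonians\\ by accumulating Pauli errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bluhm, Caro, Escudero Guti\'errez, Lee, Oufkir, Rouz\'e and Shin proved that, for constant $k$, evolution time $O(1/\eps)$ suffices to certify a $k$-local Hamiltonian in normalized Frobenius norm. We revisit their theorem and make two contributions.

\medskip
\textbf{An elementary proof.} We give a short proof whose tools are the Cauchy--Schwarz inequality, Taylor's theorem and Hoeffding's inequality. It needs no hypercontractivity theorem, no anticoncentration of eigenvalue gaps, no random evolution times and no estimation subroutine.

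\medskip
\textbf{Stronger guarantees.} The same proof reduces the total evolution time from $O(81^k/\eps)$ to $O(5^k/\eps)$. The ratio between the two distance thresholds, the number of experiments and the admissible state-preparation and measurement error all become independent of $k$.
\end{abstract}

\section{Introduction}

A quantum device is built to evolve under a Hamiltonian $H_0$, and in reality it evolves under some unknown $H$. \emph{Hamiltonian certification} \cite{GJW25} is the task of deciding, by experimenting with the device, whether $H$ is close to $H_0$ or at distance at least $\eps$ from it. The main theorem of Bluhm et al.\ \cite[Result 1 and Theorem 13]{BCE26} settles this task for Hamiltonians of constant locality: total evolution time $O(1/\eps)$ is enough for any number of qubits, and this is optimal.

Their proof goes through the spectrum of $H-H_0$. Quantum hypercontractivity \cite{MO08} and the Paley--Zygmund inequality show that many pairs of eigenvalues are well separated. A spectral formula for Bell sampling \cite{ST25} and an average over a random evolution time turn these gaps into a signal of size about $9^{-k}$. An ancilla-free estimator from \cite{ADE25} then measures the signal. This leads to our question:
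\begin{quote}
\centering\emph{Can optimal certification be proved from first principles?}
\end{quote}
We show that it can, by reducing the problem to an elementary estimate on a product of independent Pauli errors.

\subsection{Results and Technical Overview}

As in \cite{BCE26}, Hamiltonians act on $n$ qubits and are traceless, distances are measured by $\norm{A}_F=\sqrt{\Tr[A^\dagger A]/2^n}$, and a bound $C_{\op}$ on the operator norms of $H$ and $H_0$ is known. Theorem~\ref{thm:main} is the formal version of the following statement.

\begin{result}\label{res:main}
Let $H$ and $H_0$ be $k$-local, with $H_0$ known. Total evolution time $O(5^k/\eps)$ under $H$ suffices to distinguish $\norm{H-H_0}_F\le\eps/16$ from $\norm{H-H_0}_F\ge\eps$ with high probability.
\end{result}

Since $8\cdot3^k>16$ for $k\ge1$, Theorem~\ref{thm:main} implies every clause of \cite[Theorem 13]{BCE26}. The table compares the two at constant failure probability. For failure probability $\delta$, the costs in both columns are multiplied by $\log(1/\delta)$.

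\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lcc}
\hline
 & \cite[Theorem 13]{BCE26} & Theorem~\ref{thm:main}\\
\hline
Threshold for the close case & $\eps/(8\cdot3^k)$ & $\eps/16$\\
Total evolution time & $O(81^k/\eps)$ & $O(5^k/\eps)$\\
Queries & $O(243^k(C_{\op}/\eps)^{3/2})$ & $O(25^k(C_{\op}/\eps)^{3/2})$\\
Experiments, post-processing time & $O(81^k)$ & $O(1)$\\
Admissible SPAM error & $\Omega(9^{-k})$ & $10^{-3}$\\
Ancilla qubits & none & none\\
\hline
\end{tabular}
\end{center}

\paragraph{The idea of the proof.} Let $\Delta=H-H_0$ and $d=\norm{\Delta}_F$. Conjugating $e^{-it\Delta}$ by a random Pauli string turns it into a random Pauli error. By a first-order expansion, this error is nontrivial with probability at most $(td)^2$, and with probability at least $(td)^2/4$ as long as $td\le5^{-k}$. Locality is used only to bound the remainder, through the inequality $\norm{\Delta^2}_F\le5^k\norm{\Delta}_F^2$, which takes a few lines to prove.

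We do not know $d$, so we do not know which $t$ to use. We therefore run all the times $t=5^{-k}/\eps,\ 5^{-k}/(2\eps),\ 5^{-k}/(4\eps),\dots$ in a \emph{single} experiment, $25^k$ times each, and check at the end whether an error is present. If $d\ge\eps$, one of these times has $td\approx5^{-k}$, and it leaves an error with constant probability whatever the others do. If $d\le\eps/16$, the error probabilities form a geometric series with a small sum. The durations form a geometric series too, with sum $O(5^k/\eps)$.

\paragraph{Why a weak moment bound is enough.} In \cite{BCE26} the size of the signal, and hence the admissible state-preparation and measurement (SPAM) error, is set by the constant in the hypercontractive inequality. Here the signal grows to a constant before anything is measured. A lossy moment bound costs only evolution time and queries, and both stay below the bounds of \cite{BCE26}. In exchange, our experiments are individually longer: each evolves for time up to $2\cdot5^k/\eps$ instead of $2/\eps$, with Pauli gates between queries.

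\subsection{Related work}

\paragraph{Certification of local Hamiltonians.} The paper \cite{BCE26} merges two earlier ones. Lee and Shin \cite{LS25} introduced the argument with eigenvalue gaps and random times. Bluhm, Caro, Escudero Guti\'errez, Oufkir and Rouz\'e \cite{BCE25} treated $k=2$ with a Taylor expansion and a geometric sequence of scales. Their argument is the closest to ours, and both of these ideas are theirs. They bound every term of the Taylor series by hypercontractivity, which fails for $k>2$, and they test each scale separately, which costs logarithmic factors. We stop at first order and test all scales at once. Short-time expansions controlled by the operator norm appear in \cite{ADE25,ST25}.

More recently, Shin and Tong \cite{ST26} distinguished distance $\eps/12^k$ from distance $\eps$ in time $\widetilde O(1/\eps)$ for constant $k$, with much longer individual queries than ours. Their proof combines hypercontractivity with eigenvalue perturbation theory, phase estimation and extrapolation.

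\paragraph{Certification without locality.} For general Hamiltonians of operator norm at most $1$, forward evolution time $\Omega(\min\{1/\eps^2,2^{n/2}/\eps\})$ is necessary \cite{ELZ26}; see also \cite{ACC26}. Upper bounds for that setting are given in \cite{ST25,KK26}.

\paragraph{Twirling.} Amplifying a small error along a sequence of twirled operations, so that it stands out against SPAM error, is the principle of randomized benchmarking \cite{EAZ05,FW20}. Pauli twirling has been used for Hamiltonian learning \cite{YSHY23} and for detecting dissipation \cite{Cai26}. Lemmas~\ref{lem:trotter} and~\ref{lem:twirl} are standard, and we prove them to keep the paper self-contained.

\paragraph{The Bonami Lemma.} Lemma~\ref{lem:square} is a weaker form of the fourth-moment case of Montanaro and Osborne's quantum version \cite{MO08} of Bonami's inequality \cite{Bon70}. Our induction is modeled on the textbook proof for Boolean functions \cite[Section 9.1]{OD14}. Settling for the base $5$ instead of $3$ lets us avoid the two-point inequality and the noncommutative Hanner inequality used in \cite{MO08}.

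\subsection{Discussion and open problems}

Section~\ref{sec:cert} works unchanged with $5^k$ replaced by any known integer $K\ge2$ such that $\norm{\Delta^2}_F\le K\norm{\Delta}_F^2$, and then gives evolution time $O(K/\eps)$. For example, if $\Delta$ has at most $M$ Pauli terms, of any weight, then $\norm{\Delta}_{\op}\le\sqrt M\norm{\Delta}_F$, so time $O(\sqrt M/\eps)$ suffices. The ancilla-free bound of \cite[Theorem 5.5]{GJW25} for this case is $\widetilde O(M^{3/2}/\eps)$. We do not address the separate results of \cite{BCE26} on Gibbs states.

\paragraph{Optimal dependence on the locality.} The inequality of \cite{MO08} allows $K=3^k$, and hence time $O(3^k/\eps)$. The lower bound of \cite{ELZ26} with $n=k\ge7$ gives $\Omega(2^{k/2}/\eps)$ for $\eps\le2^{-k/2}$. Which base between $\sqrt2$ and $3$ is the right one?

\section{Preliminaries}

Write $\sigma_0,\sigma_1,\sigma_2,\sigma_3$ for the Pauli matrices, where $\sigma_0$ is the identity. A Pauli string $P$ is a tensor product of $n$ of them, and $|P|$ counts its factors other than $\sigma_0$. We denote the identity string by $I$. Every matrix has an expansion $A=\sum_Pa_PP$ in Pauli strings. These are orthonormal for the inner product $\Tr[A^\dagger B]/2^n$, so $\norm{A}_F^2=\sum_P|a_P|^2$. Also, $\norm{A}_F\le\norm{A}_{\op}$. Up to phases, the Pauli strings form an abelian group. Each $P\ne I$ anticommutes with exactly half of all Pauli strings and commutes with the rest.

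\subsection{Hamiltonians}

A Hermitian matrix $A$ is \emph{$k$-local} if $a_P=0$ whenever $|P|>k$. Throughout, $k\ge1$. The identity component of a Hamiltonian contributes only a global phase to its evolution, so we follow \cite{BCE26} in taking $H$ and $H_0$ to be traceless.

\subsubsection{Access via dynamics}

We use the model of \cite{BCE26}. A \emph{query} of duration $t>0$ applies $e^{-itH}$. An \emph{experiment} prepares a state, alternates queries with unitaries that do not depend on $H$, and ends with a measurement. The \emph{total evolution time} adds up the durations of all queries in all experiments. An experiment has \emph{SPAM error} $\eta$ if the noise following the preparation and the noise preceding the measurement have combined size at most $\eta$ in diamond norm. Such noise changes the probability of any outcome by at most $\eta$.

\subsubsection{Trotterization}

We simulate evolution under $H-H_0$ with the second-order product formula (see, e.g., \cite{CST21}). Each step costs one query.

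\begin{lemma}\label{lem:trotter}
Let $\norm{H}_{\op},\norm{H_0}_{\op}\le C_{\op}$ and $W(s)=e^{isH_0/2}e^{-isH}e^{isH_0/2}$. For all $s\ge0$,
\[
\big\|W(s)-e^{-is(H-H_0)}\big\|_{\op}\le3(C_{\op}s)^3.
\]
\end{lemma}
\begin{proof}
Both unitaries equal $I-is(H-H_0)-s^2(H-H_0)^2/2+O(s^3)$. By the product rule, their third derivatives have norm at most $(2C_{\op})^3$ for every real $s$. Taylor's theorem bounds the difference by $2(2C_{\op}s)^3/6$.
\end{proof}

\subsection{Pauli twirling}

\begin{lemma}\label{lem:twirl}
Let $U=\sum_Pu_PP$ be unitary. Applying $QUQ$ for a uniformly random Pauli string $Q$ is the same channel as applying the string $P$ with probability $|u_P|^2$.
\end{lemma}
\begin{proof}
Define signs $\chi_P(Q)$ by $QPQ=\chi_P(Q)P$. For $P\ne P'$, half of all $Q$ anticommute with $PP'$, so $\mathbb E_Q[\chi_P(Q)\chi_{P'}(Q)]=0$. Hence
\[
\mathbb E_Q\big[QUQ\,\rho\,QU^\dagger Q\big]=\sum_{P,P'}u_P\overline{u_{P'}}\,\mathbb E_Q[\chi_P(Q)\chi_{P'}(Q)]\,P\rho P'=\sum_P|u_P|^2P\rho P.\qedhere
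\]
\end{proof}

\subsection{A weak Bonami Lemma}

\begin{lemma}\label{lem:square}
Every Hermitian matrix $A=\sum_Pa_PP$ satisfies $\norm{A^2}_F\le\sum_P5^{|P|}a_P^2$. In particular, $\norm{A^2}_F\le5^k\norm{A}_F^2$ if $A$ is $k$-local.
\end{lemma}
\begin{proof}
We use induction on $n$. For $n=0$ the two sides are equal. For $n\ge1$, write $A=\sum_{j=0}^3\sigma_j\otimes A_j$ with $A_j$ Hermitian, and set $b_j=\|A_j^2\|_F$ and $b=b_1+b_2+b_3$. By Cauchy--Schwarz, $\norm{A_iA_j}_F^2=\Tr[A_i^2A_j^2]/2^{n-1}\le b_ib_j$. Now expand
\[
A^2=\Big[\sigma_0\otimes A_0^2+\sum_{j=1}^3\sigma_j\otimes(A_0A_j+A_jA_0)\Big]+\sum_{i,j=1}^3\sigma_i\sigma_j\otimes A_iA_j.
\]
The four terms in the bracket are orthogonal, so the bracket has norm at most $\sqrt{b_0^2+4b_0b}\le b_0+2b$. The last sum has norm at most $\sum_{i,j=1}^3\sqrt{b_ib_j}\le3b$. Thus $\norm{A^2}_F\le b_0+5(b_1+b_2+b_3)$, and the claim follows by applying the induction hypothesis to each $A_j$.
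\end{proof}

\section{Hamiltonian certification from time evolution}\label{sec:cert}

In this section $H$ and $H_0$ are traceless and $k$-local, and we write
\[
\Delta=H-H_0,\qquad d=\norm{\Delta}_F,\qquad K=5^k.
\]

\paragraph{Bounding the probability of a Pauli error.} Expand $e^{-it\Delta}=\sum_Pu_PP$ and let $p(t)=\sum_{P\ne I}|u_P|^2$. By Lemma~\ref{lem:twirl}, the twirl of $e^{-it\Delta}$ applies a random Pauli string, which we call its \emph{error}. The error differs from $I$ with probability $p(t)$.

\begin{lemma}\label{lem:rate}
For every $t\ge0$ we have $p(t)\le(td)^2$. If $td\le1/K$, then also $p(t)\ge(td)^2/4$.
\end{lemma}
\begin{proof}
Let $U=e^{-it\Delta}$ and let $\Pi$ be the orthogonal projection onto traceless matrices, so that $\sqrt{p(t)}=\norm{\Pi(U-I)}_F$ and $\Pi\Delta=\Delta$. Apply $|e^{-ix}-1|\le|x|$ and $|e^{-ix}-1+ix|\le x^2/2$ to the eigenvalues of $t\Delta$. The first inequality gives $\sqrt{p(t)}\le\norm{U-I}_F\le td$. The second, together with Lemma~\ref{lem:square}, gives
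\[
\sqrt{p(t)}\ge td-\norm{U-I+it\Delta}_F\ge td-\frac{t^2}{2}\norm{\Delta^2}_F\ge td\Big(1-\frac{Ktd}{2}\Big).\qedhere
\]
\end{proof}

\paragraph{The algorithm.} We always have $d\le2C_{\op}$. If $\eps>2C_{\op}$, the far case is therefore impossible, and we answer ``CLOSE'' without any query. Otherwise we run Algorithm~\ref{alg:cert}.

\begin{algorithm}[ht]
\caption{Certification by accumulating Pauli errors}\label{alg:cert}
\begin{algorithmic}[1]
\Require $k$, $H_0$, $C_{\op}$, $\eps\le2C_{\op}$, $\delta$, and query access to $H$.
\State Let $J$ be the least integer with $2^J\ge100(C_{\op}/\eps)^{3/2}$.
\State Set $s=2^{-J}/(K\eps)$, $m=K^2$ and $N=\lceil2\cdot10^6\ln(1/\delta)\rceil$.
\For{each of $N$ independent experiments}
  \State Draw a uniform Pauli string $S$ and prepare a product state $|\psi\rangle$ with $S|\psi\rangle=|\psi\rangle$.
  \For{$j=0,\dots,J$ and $r=1,\dots,m$}
    \State Draw a fresh uniform Pauli string $Q$ and apply $Q\,W(s)^{2^j}Q$.
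  \EndFor
  \State Measure the observable $S$ and record the outcome $\pm1$.
\EndFor
\State \Return ``FAR'' if more than $N/192$ outcomes are $-1$, and ``CLOSE'' otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Tolerant certification]\label{thm:main}
Let $H$ and $H_0$ be traceless $k$-local Hamiltonians on $n$ qubits with operator norm at most $C_{\op}$. Let $\eps>0$ and $0<\delta\le1/2$.\footnote{For $\delta>1/2$, a coin toss suffices.} Given $H_0$ and queries to $H$, the procedure above distinguishes $\norm{H-H_0}_F\le\eps/16$ from $\norm{H-H_0}_F\ge\eps$ with probability at least $1-\delta$, even if each experiment has SPAM error $10^{-3}$.

Its total evolution time is $O(5^k\log(1/\delta)/\eps)$. It needs $O(\log(1/\delta))$ experiments, $O(25^k(C_{\op}/\eps)^{3/2}\log(1/\delta))$ queries, $O(\log(1/\delta))$ classical post-processing time, and no ancilla qubits.
\end{theorem}

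\begin{proof}
Consider first an \emph{ideal} experiment, with no SPAM error and with $e^{-is\Delta}$ in place of $W(s)$. Let $t_j=2^js=2^{j-J}/(K\eps)$. By Lemma~\ref{lem:twirl}, the experiment applies independent Pauli errors to $|\psi\rangle$. There are $m$ errors at scale $j$, and each differs from $I$ with probability $p(t_j)$. Let $E$ be the product of all the errors, ignoring phases. The outcome is $-1$ exactly when $E$ anticommutes with $S$. Since $S$ is uniform and independent of $E$,
\begin{equation}\label{eq:outcome}
\Pr[\text{outcome}=-1]=\tfrac12\Pr[E\ne I].
\end{equation}

\textbf{The far case.} Let $d\ge\eps$. Then $t_Jd\ge1/K$. We also have $t_0d\le1/K$, because $2^J\ge2C_{\op}/\eps\ge d/\eps$. As the times double at each step, some $j$ satisfies $1/(2K)\le t_jd\le1/K$. By Lemma~\ref{lem:rate}, $p=p(t_j)$ lies between $1/(16m)$ and $1/m$.

Condition on the errors at all other scales. If their product is not $I$, then $E\ne I$ whenever all $m$ errors at scale $j$ equal $I$. This has probability $(1-p)^m\ge(1-1/m)^m\ge1/4$. If their product is $I$, then $E\ne I$ whenever exactly one error at scale $j$ differs from $I$. This has probability $mp(1-p)^{m-1}\ge1/64$. Hence $\Pr[E\ne I]\ge1/64$.

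\textbf{The close case.} Let $d\le\eps/16$. A union bound and Lemma~\ref{lem:rate} give
\[
\Pr[E\ne I]\le m\sum_{j=0}^J(t_jd)^2=\frac{d^2}{\eps^2}\sum_{j=0}^J4^{j-J}\le\frac1{256}\cdot\frac43=\frac1{192}.
\]

\textbf{Trotter and SPAM errors.} By \eqref{eq:outcome}, an ideal experiment yields $-1$ with probability at least $3/384$ in the far case and at most $1/384$ in the close case. A real experiment applies $W(s)$ a total of $L=m(2^{J+1}-1)<2K^22^J$ times. By Lemma~\ref{lem:trotter}, for any fixed choice of the strings $Q$, the real and ideal circuits differ in operator norm by at most
\[
3L(C_{\op}s)^3\le\frac{6(C_{\op}/\eps)^3}{K4^J}\le\frac{6\cdot10^{-4}}{K}.
\]
Outcome probabilities change by at most twice this amount, which is less than $10^{-3}$. SPAM error adds at most $10^{-3}$. So in both cases the probability of $-1$ stays on the correct side of the threshold $2/384$, with margin at least $1/384-2/1000>1/2000$. By Hoeffding's inequality, the answer is wrong with probability at most $\exp(-2N/2000^2)\le\delta$.

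\textbf{Complexity analysis.} There are $N=O(\log(1/\delta))$ experiments. Each has evolution time $Ls<2K/\eps$. Each makes $L<400K^2(C_{\op}/\eps)^{3/2}$ queries, by the minimality of $J$. Each acts on the $n$ system qubits only and ends with a Pauli measurement that returns one bit. The post-processing consists of counting these $N$ bits.
\end{proof}

\begin{thebibliography}{YSHY23}

\bibitem[ACC+26]{ACC26} R.~R. Allen, M.~C. Caro, Y.~Chen, T.~Gur, and A.~Lowe. The power of time reversal in Hamiltonian property testing. arXiv:2610.04996, 2026.

\bibitem[ADE25]{ADE25} S.~Arunachalam, A.~Dutt, and F.~Escudero Guti\'errez. Testing and learning structured quantum Hamiltonians. In \emph{Proceedings of STOC}, 2025.

\bibitem[BCE+25]{BCE25} A.~Bluhm, M.~C. Caro, F.~Escudero Guti\'errez, A.~Oufkir, and C.~Rouz\'e. Certifying and learning quantum Ising Hamiltonians. arXiv:2509.10239, 2025.

\bibitem[BCE+26]{BCE26} A.~Bluhm, M.~C. Caro, F.~Escudero Guti\'errez, J.~Lee, A.~Oufkir, C.~Rouz\'e, and M.~Shin. Certifying and learning local quantum Hamiltonians. arXiv:2603.29809, 2026.

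\bibitem[Bon70]{Bon70} A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Annales de l'Institut Fourier}, 20(2):335--402, 1970.

\bibitem[Cai26]{Cai26} Y.~Cai. Optimal detection of dissipation in Lindbladian dynamics. arXiv:2603.17736, 2026.

\bibitem[CST+21]{CST21} A.~M. Childs, Y.~Su, M.~C. Tran, N.~Wiebe, and S.~Zhu. Theory of Trotter error with commutator scaling. \emph{Physical Review X}, 11:011020, 2021.

\bibitem[EA\.Z05]{EAZ05} J.~Emerson, R.~Alicki, and K.~\.Zyczkowski. Scalable noise estimation with random unitary operators. \emph{Journal of Optics B}, 7:S347, 2005.

\bibitem[ELZ26]{ELZ26} F.~Escudero Guti\'errez, J.~Lee, and S.~Zur. Hamiltonian locality testing and certification do not achieve the Heisenberg limit. arXiv:2610.03205, 2026.

\bibitem[FW20]{FW20} S.~T. Flammia and J.~J. Wallman. Efficient estimation of Pauli channels. \emph{ACM Transactions on Quantum Computing}, 1(1), 2020.

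\bibitem[GJW+25]{GJW25} M.~Gao, Z.~Ji, Q.~Wang, W.~Yu, and Q.~Zhao. Quantum Hamiltonian certification. arXiv:2505.13217, 2025.

\bibitem[KK26]{KK26} A.~Kale and J.~Kallaugher. Hamiltonian property testing via block encoding. arXiv:2611.41431, 2026.

\bibitem[LS25]{LS25} J.~Lee and M.~Shin. Optimal certification of constant-local Hamiltonians. arXiv:2512.09778, 2025.

\bibitem[MO08]{MO08} A.~Montanaro and T.~J. Osborne. Quantum boolean functions. arXiv:0810.2435, 2008.

\bibitem[O'D14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[ST25]{ST25} S.~D. Sinha and Y.~Tong. Improved Hamiltonian learning and sparsity testing through Bell sampling. Preprint, 2025.

\bibitem[ST26]{ST26} M.~Shin and Y.~Tong. Hamiltonian learning and certification via eigenphase engineering. arXiv:2609.26596, 2026.

\bibitem[YSHY23]{YSHY23} W.~Yu, J.~Sun, Z.~Han, and X.~Yuan. Robust and efficient Hamiltonian learning. \emph{Quantum}, 7:1045, 2023. arXiv:2201.00190.

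\end{thebibliography}

\end{document}
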